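# A Direct Proof of the Contraction Bounds for Private Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha and Wilde showed that an $\varepsilon$-locally differentially private quantum channel contracts the hockey-stick divergence $E_\gamma$ with coefficient at most $(e^\varepsilon-\gamma)/(e^\varepsilon+1)$, and that this value is exact for the trace distance. We prove their theorem directly from the definition of privacy. The proof has one idea: the possible probabilities of any output event fill an interval that stays away from both ends of $[0,1]$. This replaces both stages of earlier proofs, namely the reduction to orthogonal inputs and the optimization over pairs of output probabilities. The same few lines give the largest output divergence for each pair of input states, and they extend to $(\varepsilon,\delta)$-privacy. We also recover the Nuradha–Wilde bounds on the sample complexity of private hypothesis testing, with the same constants, without relative entropy or integral representations.

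## I. Introduction

A locally private mechanism protects its input by making all inputs hard to tell apart. Contraction coefficients measure how much distinguishability is lost, and thereby limit every statistical procedure that sees only privatized data. For classical $\varepsilon$-locally private mechanisms, the optimal coefficient for the total-variation distance is $(e^\varepsilon-1)/(e^\varepsilon+1)$ [1]. Linear and non-linear bounds for the classical hockey-stick divergence were obtained in [2], [3].

Quantum local differential privacy (QLDP) imposes the same requirement on a quantum channel [4]. The main result of Nuradha and Wilde [5, Theorems 1 and 2] has two parts. First, every $\varepsilon$-QLDP channel $\mathcal N$ satisfies

$$
E_\gamma(\mathcal N(\rho)\Vert\mathcal N(\sigma))\le\frac{e^\varepsilon-\gamma}{e^\varepsilon+1}\,E_\gamma(\rho\Vert\sigma),\qquad 1\le\gamma\le e^\varepsilon. \tag{1}
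$$

Second, for every pair of states, the normalized trace distance $T=E_1$ satisfies

$$
\sup_{\mathcal N\ \varepsilon\text{-QLDP}}T(\mathcal N(\rho),\mathcal N(\sigma))=\frac{e^\varepsilon-1}{e^\varepsilon+1}\,T(\rho,\sigma). \tag{2}
$$

They applied this result to private hypothesis testing [5, Theorem 4] and extended (2) to $(\varepsilon,\delta)$-QLDP [5, Theorem 5]. Cheng, Hirche, and Rouzé [6] independently found the trace-distance coefficient and related testing bounds. Later, (1) was extended to $\delta>0$ in [7], [8]. Nuradha, George, and Hirche [8] also proved a non-linear refinement, and Shi and Wang [9] determined the exact coefficient for all $\gamma\ge1$.

The proofs of (1) in [5], [8], [9] have two stages.

1. *Reduction to orthogonal inputs.* The positive and negative parts of $\rho-\gamma\sigma$ are normalized to form two new input states. This changes the parameter $\gamma$, and the new parameter is compared with the old one. See [4, Theorem II.2], [8, Lemma 1], and [9, Lemma 10].
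2. *Optimization over output probabilities.* The function $x-\gamma y$ is bounded on the polygon of probability pairs $(x,y)$ allowed by privacy. This is done by solving a linear program in [5], by a case distinction in [8], and by explicit dual multipliers in [9].

The shortest earlier proofs that we know are those of [8] and [9].

### A. Contributions

We give a proof of (1) and (2) that needs neither stage (Theorem 1 and Corollary 1). Fix a measurement outcome at the output and let the input vary. The probability of that outcome ranges over an interval, whose length we write as $(e^\varepsilon-1)c$. Privacy says that the interval leaves a gap of at least $c$ at each end of $[0,1]$. Adding the three lengths gives $c\le1/(e^\varepsilon+1)$, and one trace inequality finishes the proof. No external result is used.

We then prove the other two theorems established in [5]. The sample complexity bounds (Theorem 2) need only standard properties of fidelity in addition. The extension to $\delta>0$ (Theorem 3) needs only an extra $\delta$ in the length of the interval.

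*Note on related work:* Our contribution is the proof. The upper bounds in Theorems 1 and 3 are those of [8, Theorem 1], where attainment is shown for $\delta=0$ and for part of the range when $\delta>0$. The optimal mechanism is a measurement followed by Warner's randomized response [10], as in [1], [5], [6], [8].

Privacy was expressed through extreme eigenvalues in the Heisenberg picture by Guan, Fang, Huang, and Ying [11]. The same device appears, for another purpose, in [5, Appendix B]. The link between spectral width and trace-distance contraction is also known [12], [13]. Finally, the upper bound in (2) can be deduced from the projective-metric estimates of Reeb, Kastoryano, and Wolf [14], which we do not use.

### B. Organization

Section II fixes notation. Section III proves the main theorem. Section IV treats hypothesis testing, Section V treats $(\varepsilon,\delta)$-QLDP, and Section VI concludes.

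## II. Notation and Background

### A. Notation

All Hilbert spaces are finite dimensional, and the input space has dimension at least two. A measurement operator is an operator $M$ with $0\le M\le I$. The adjoint of a channel $\mathcal N$ is defined by $\operatorname{Tr}[\mathcal N^\dagger(M)\omega]=\operatorname{Tr}[M\mathcal N(\omega)]$, and it maps measurement operators to measurement operators. Each measurement operator $A$ defines a channel

$$
\mathcal M_A(\omega):=\operatorname{Tr}[A\omega]\,|0\rangle\langle0|+\operatorname{Tr}[(I-A)\omega]\,|1\rangle\langle1|.
$$

We write $X_+$ for the positive part of a Hermitian operator or a real number $X$.

### B. Quantum Divergences

For states $\rho,\sigma$ and $\gamma\ge1$, the hockey-stick divergence and the normalized trace distance are

$$
E_\gamma(\rho\Vert\sigma):=\operatorname{Tr}[(\rho-\gamma\sigma)_+],\qquad T(\rho,\sigma):=E_1(\rho\Vert\sigma)=\tfrac12\Vert\rho-\sigma\Vert_1 .
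$$

Since $X\le X_+$ for Hermitian $X$,

$$
0\le B\le wI\quad\Longrightarrow\quad\operatorname{Tr}[B(\rho-\gamma\sigma)]\le w\,E_\gamma(\rho\Vert\sigma). \tag{3}
$$

Equality holds for $B=w\Pi$, where $\Pi$ projects onto the positive eigenspace of $\rho-\gamma\sigma$. Thus $E_\gamma(\rho\Vert\sigma)$ is the maximum of $\operatorname{Tr}[M(\rho-\gamma\sigma)]$ over measurement operators $M$, and it lies in $[0,1]$.

### C. Privacy Model

Throughout, $\kappa:=e^\varepsilon$.

**Definition 1 (Quantum Local Differential Privacy [4]).** Let $\varepsilon\ge0$ and $\delta\in[0,1]$. A channel $\mathcal N$ is $(\varepsilon,\delta)$-QLDP if

$$
\operatorname{Tr}[M\mathcal N(\rho)]\le\kappa\operatorname{Tr}[M\mathcal N(\sigma)]+\delta \tag{4}
$$

for all input states $\rho,\sigma$ and all measurement operators $M$. We write $\mathcal B^{\varepsilon,\delta}$ for the set of such channels, with any output dimension. The channels in $\mathcal B^\varepsilon:=\mathcal B^{\varepsilon,0}$ are called $\varepsilon$-QLDP.

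## III. Contraction under Quantum Privacy Constraints

We first recall the mechanism that attains the bounds, and then prove the bounds.

**Proposition 1 (Randomized Response).** *If $\Pi$ is a projection and $R:=\dfrac{I+(\kappa-1)\Pi}{\kappa+1}$, then $\mathcal M_R\in\mathcal B^\varepsilon$.*

*Proof.* Every output of $\mathcal M_R$ lies between $I/(\kappa+1)$ and $\kappa I/(\kappa+1)$. Hence $\mathcal M_R(\rho)\le\kappa\,\mathcal M_R(\sigma)$ for all states $\rho,\sigma$. ∎

**Theorem 1 (Largest Hockey-Stick Divergence under $\varepsilon$-QLDP).** *Let $\varepsilon\ge0$ and $\gamma\ge1$. Let $\rho,\sigma$ be states and put $E:=E_\gamma(\rho\Vert\sigma)$. Then*

$$
\max_{\mathcal N\in\mathcal B^\varepsilon}E_\gamma(\mathcal N(\rho)\Vert\mathcal N(\sigma))=\frac{\big((\kappa-1)E-(\gamma-1)\big)_+}{\kappa+1}. \tag{5}
$$

*Proof.* *Converse bound:* Let $\mathcal N\in\mathcal B^\varepsilon$ and let $M$ be a measurement operator. Let $a$ and $b$ be the least and greatest eigenvalues of $A:=\mathcal N^\dagger(M)$. Applying (4) to $M$ and to $I-M$, with the corresponding eigenvectors as inputs, gives

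$$
b\le\kappa a,\qquad 1-a\le\kappa(1-b).
$$

Write $b-a=(\kappa-1)c$ with $c\ge0$, taking $c=0$ if $\kappa=1$, in which case $b=a$. The two inequalities give $a\ge c$ and $1-b\ge c$. Hence

$$
1=a+(b-a)+(1-b)\ge(\kappa+1)c. \tag{6}
$$

Since $0\le A-aI\le(\kappa-1)c\,I$, inequality (3) yields

$$
\operatorname{Tr}[A(\rho-\gamma\sigma)]=\operatorname{Tr}[(A-aI)(\rho-\gamma\sigma)]-(\gamma-1)a\le c\,\big((\kappa-1)E-(\gamma-1)\big). \tag{7}
$$

By (6), this is at most the right side of (5). Now maximize over $M$.

*Achievability bound:* In Proposition 1, let $\Pi$ project onto the positive eigenspace of $\rho-\gamma\sigma$. The output divergence of $\mathcal M_R$ is nonnegative, and the choice $M=|0\rangle\langle0|$ shows that it is at least

$$
\operatorname{Tr}[R(\rho-\gamma\sigma)]=\frac{(\kappa-1)E-(\gamma-1)}{\kappa+1}.\qquad∎
$$

**Corollary 1 (Privatized Contraction Coefficients; Theorems 1 and 2 of [5]).** *Statements (1) and (2) hold for all $\varepsilon\ge0$, and the constant in (1) is optimal.*

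*Proof.* Equation (2) is (5) at $\gamma=1$. For (1), the bound $E\le1$ gives $(\kappa-1)E-(\gamma-1)\le(\kappa-\gamma)E$. This is an equality for orthogonal states, for which $E=1$. ∎

**Remark 1 (Comparison with Earlier Proofs).** Earlier proofs also apply privacy to $M$ and $I-M$, but at inputs constructed from $\rho-\gamma\sigma$. Here the inputs are the extreme ones for $M$, so the resulting constraints on $A$ do not involve $\rho$, $\sigma$, or $\gamma$. The problem becomes linear in the single number $c\in[0,1/(\kappa+1)]$, and the non-linear refinement of [8] appears without further work.

At $\gamma=1$, the proof of [5, Theorem 5] already avoids the linear program by adding two privacy inequalities. In that case our argument is its Heisenberg-picture counterpart, with the orthogonal reduction removed.

## IV. Application to Private Quantum Hypothesis Testing

### A. Hypothesis Testing without Privacy Constraints

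Fix prior probabilities $p\in(0,1)$ and $q:=1-p$. The least error probability in distinguishing states $\tau$ and $\omega$ is

$$
p_e(\tau,\omega):=\min_{0\le M\le I}\big\{p\operatorname{Tr}[(I-M)\tau]+q\operatorname{Tr}[M\omega]\big\}.
$$

For a target error $\alpha$, the sample complexity $\mathrm{SC}(\tau,\omega)$ is the least $n\ge1$ with $p_e(\tau^{\otimes n},\omega^{\otimes n})\le\alpha$. It is $+\infty$ if no such $n$ exists.

The fidelity $F(\tau,\omega):=\Vert\sqrt\tau\sqrt\omega\Vert_1^2$ is multiplicative under tensor products. We also use the Fuchs–Caves theorem [15]:

$$
\sqrt{F(\tau,\omega)}=\min_{\{M_i\}}\sum_i\sqrt{x_iy_i},\qquad x_i:=\operatorname{Tr}[M_i\tau],\quad y_i:=\operatorname{Tr}[M_i\omega], \tag{8}
$$

where the minimum is over finite families of measurement operators summing to $I$, and is attained.

The following lemma is the known weighted form of the Fuchs–van de Graaf inequalities [16]; see [6], [17] for its use in sample complexity. We include the standard proof.

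**Lemma 1 (Error Probability and Fidelity).** *With $P:=p_e(\tau,\omega)$,*

$$
P^2\le pq\,F(\tau,\omega)\le P(1-P).
$$

*In particular, $F(\tau,\omega)\le1-T(\tau,\omega)^2$.*

*Proof.* Given a measurement, let $u_i:=\min\{px_i,qy_i\}$, $v_i:=\max\{px_i,qy_i\}$, and $s:=\sum_iu_i$. Then $s$ is the error of the best decision based on the outcome. So $s\ge P$, with equality for an optimal test. Since $\sum_iv_i=1-s$, the Cauchy–Schwarz inequality gives

$$
s\le\sum_i\sqrt{u_iv_i}=\sqrt{pq}\sum_i\sqrt{x_iy_i}\le\sqrt{s(1-s)}.
$$

Use the left inequality for a minimizer in (8), and the right inequality for an optimal test. For the last claim take $p=q=1/2$, so that $P=(1-T(\tau,\omega))/2$. ∎

### B. Private Hypothesis Testing

The private sample complexity is

$$
\mathrm{SC}^\varepsilon(\rho,\sigma):=\inf_{\mathcal N\in\mathcal B^\varepsilon}\mathrm{SC}(\mathcal N(\rho),\mathcal N(\sigma)).
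$$

In this subsection we write

$$
t:=T(\rho,\sigma),\qquad\theta:=\frac{\kappa-1}{\kappa+1}=\tanh\frac\varepsilon2,\qquad h:=\frac{(\sqrt\kappa-1)^2}{\kappa+1}=1-\frac1{\cosh(\varepsilon/2)}.
$$

The next bound is equivalent to [5, Proposition 2]. Like [9], we pass to a measurement attaining the fidelity. A scalar inequality then replaces the integral representations used in [5], [6], [9].

**Proposition 2 (Fidelity under $\varepsilon$-QLDP).** *If $\mathcal N\in\mathcal B^\varepsilon$, then $\sqrt{F(\mathcal N(\rho),\mathcal N(\sigma))}\ge1-ht$.*

*Proof.* Let $x,y$ be the distributions attaining (8) for the two outputs, and let $F$ be their fidelity. By privacy, $\sqrt{x_i}\le\sqrt\kappa\sqrt{y_i}$ and $\sqrt{y_i}\le\sqrt\kappa\sqrt{x_i}$. Equivalently,

$$
|\sqrt{x_i}-\sqrt{y_i}|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(\sqrt{x_i}+\sqrt{y_i}).
$$

Multiply by $\frac12|\sqrt{x_i}-\sqrt{y_i}|$ and sum over $i$ to obtain

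$$
1-\sqrt F\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\sum_{i:\,x_i>y_i}(x_i-y_i)\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\theta t=ht. \tag{9}
$$

The second inequality follows from (3) and (2). ∎

**Theorem 2 (Bounds on Private Sample Complexity; Theorem 4 of [5]).** *Let $\varepsilon>0$, $\alpha\in(0,pq)$, and $\rho\ne\sigma$. Put $r:=\alpha(1-\alpha)/(pq)$. Then*

$$
\max\left\{\mathrm{SC}(\rho,\sigma),\ \frac{\ln(pq/\alpha)}{\varepsilon\theta t},\ \frac{1-r}{2ht}\right\}\le\mathrm{SC}^\varepsilon(\rho,\sigma)\le\left\lceil\frac{2\ln(\sqrt{pq}/\alpha)}{\theta^2t^2}\right\rceil .
$$

For $\rho=\sigma$ the error is always $\min\{p,q\}>\alpha$, and every term above is infinite.

*Proof.* *Upper bound:* The channel attaining (2) has outputs at trace distance $\theta t$. By Lemma 1, their fidelity is at most $1-\theta^2t^2\le e^{-\theta^2t^2}$. By Lemma 1 again, the error with $n$ copies is at most $\sqrt{pq}\,e^{-n\theta^2t^2/2}$. This is at most $\alpha$ for the stated $n$.

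*Lower bound:* Suppose that $n$ copies of the outputs of $\mathcal N\in\mathcal B^\varepsilon$ allow error at most $\alpha$. Applying $\mathcal N^{\otimes n}$ and then testing is a test on the original states, so $n\ge\mathrm{SC}(\rho,\sigma)$.

Let $F$ be the fidelity of the two outputs. Since $\alpha<1/2$, Lemma 1 and Proposition 2 give

$$
r\ge F^n\ge(1-ht)^{2n}. \tag{10}
$$

Bernoulli's inequality gives $(1-ht)^{2n}\ge1-2nht$, and so $n\ge(1-r)/(2ht)$.

Since $t\in[0,1]$, we also have $1-ht\ge(1-h)^t$. Taking logarithms in (10) then gives

$$
\ln\frac{pq}\alpha\le\ln\frac1r\le2nt\ln\cosh\frac\varepsilon2\le nt\,\varepsilon\theta .
$$

The last step uses $\ln\cosh u\le u\tanh u$ for $u\ge0$, which holds because $\ln\cosh$ vanishes at zero and has increasing derivative $\tanh$. ∎

**Remark 2 (Quadratic Dependence on the Trace Distance).** Apply (7) with $\gamma=1$ to each outcome in the proof of Proposition 2. Since $c\le a\le y_i$, it gives $x_i\le\kappa_ty_i$, where $\kappa_t:=1+(\kappa-1)t$ is the ratio familiar from [11]. By symmetry, $y_i\le\kappa_tx_i$. Thus (9) improves to

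$$
1-\sqrt F\le\frac{\sqrt{\kappa_t}-1}{\sqrt{\kappa_t}+1}\,\theta t=\frac{(\sqrt{\kappa_t}-1)^2}{\kappa+1}\le\frac{(\kappa-1)^2t^2}{4(\kappa+1)}.
$$

Together with $r\ge F^n\ge1-2n(1-\sqrt F)$, this yields

$$
\mathrm{SC}^\varepsilon(\rho,\sigma)\ge\frac{2(1-r)(\kappa+1)}{(\kappa-1)^2t^2}.
$$

Hence $\mathrm{SC}^\varepsilon(\rho,\sigma)=\Theta(1/(\varepsilon t)^2)$ for $0<\varepsilon\le1$ and fixed $p,\alpha$. This is the rate found in [6].

## V. Contraction under $(\varepsilon,\delta)$-QLDP Channels

The argument of Section III applies to approximate privacy once the interval is allowed an extra length $\delta$.

**Theorem 3 (Largest Hockey-Stick Divergence under $(\varepsilon,\delta)$-QLDP).** *Let $\varepsilon\ge0$, $\delta\in[0,1]$, and $\gamma\ge1$. Let $\rho,\sigma$ be states and put $E:=E_\gamma(\rho\Vert\sigma)$. Then*

$$
\max_{\mathcal N\in\mathcal B^{\varepsilon,\delta}}E_\gamma(\mathcal N(\rho)\Vert\mathcal N(\sigma))=\delta E+\frac{1-\delta}{\kappa+1}\big((\kappa-1)E-(\gamma-1)\big)_+ , \tag{11}
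$$

*and a two-outcome measurement attains the maximum. At $\gamma=1$, this is [5, Theorem 5]:*

$$
\max_{\mathcal N\in\mathcal B^{\varepsilon,\delta}}T(\mathcal N(\rho),\mathcal N(\sigma))=\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\,T(\rho,\sigma).
$$

*Proof.* The right side of (11) is the maximum of the affine function

$$
g(c):=\big(\delta+(\kappa-1)c\big)E-(\gamma-1)c
$$

over $0\le c\le c_*:=(1-\delta)/(\kappa+1)$.

*Converse bound:* For $\mathcal N\in\mathcal B^{\varepsilon,\delta}$ and a measurement operator $M$, define $A,a,b$ as in Theorem 1. The two privacy inequalities now read

$$
b-a\le\delta+(\kappa-1)a,\qquad b-a\le\delta+(\kappa-1)(1-b).
$$

Let $c\ge0$ be the least number with $b-a\le\delta+(\kappa-1)c$. Then $a\ge c$ and $1-b\ge c$. If $c>0$, minimality forces $b-a=\delta+(\kappa-1)c$, and adding the three lengths gives $1\ge\delta+(\kappa+1)c$. So $c\le c_*$ in every case. As in (7),

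$$
\operatorname{Tr}[A(\rho-\gamma\sigma)]\le(b-a)E-(\gamma-1)a\le g(c).
$$

Maximizing over $M$ gives the upper bound.

*Achievability bound:* Let $c\in[0,c_*]$ maximize $g$, let $\Pi$ project onto the positive eigenspace of $\rho-\gamma\sigma$, and set

$$
R:=cI+\big(\delta+(\kappa-1)c\big)\Pi .
$$

Then $cI\le R\le(1-c)I$ and $\operatorname{Tr}[R(\rho-\gamma\sigma)]=g(c)$. It remains to check that $\mathcal M_R\in\mathcal B^{\varepsilon,\delta}$.

Let $x$ and $y$ be the probabilities of either fixed outcome under any two inputs. Then $y\ge c$ and $x-y\le\delta+(\kappa-1)c$, so $x\le\kappa y+\delta$. This proves (4) for $M=|0\rangle\langle0|$ and $M=|1\rangle\langle1|$, and (4) is immediate for $M=0$ and $M=I$. Only the diagonal of a general $M$ matters, and that diagonal is a convex combination of these four operators. ∎

## VI. Concluding Remarks and Future Directions

The contraction theorems of [5] follow from the position of the spectrum of $\mathcal N^\dagger(M)$ inside $[0,1]$. In the extremal case, the lower gap, the spectral interval, and the upper gap have lengths in the ratio $1:(e^\varepsilon-1):1$. This accounts for the denominator $e^\varepsilon+1$, and it is exactly the configuration produced by randomized response.

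The argument treats one output event at a time. That is enough to determine the hockey-stick divergence exactly, but it gives only a bound on the fidelity, which depends on all outcomes of a measurement together. A version that treats them jointly might determine the private sample complexity of a general pair of states for large $\varepsilon$, which the bounds above do not do.
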